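# Semi-convergence of SIRT algorithms with precomputed relaxation parameters: an asymptotically sharp trade-off between speed and noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study SIRT methods whose positive relaxation parameters are fixed in advance, independently of the stopping index. For solutions of smoothness $0<\mu<1.256\ldots$, a product of the worst-case iteration and noise errors has a sharp asymptotic lower bound for convergent strategies. Suppose that this bound may be exceeded asymptotically by a factor $1+\varepsilon$. We show that the best iteration error sustainable for all large $k$ is $(D(\varepsilon)/k^2)^\mu$, and we find the exact limit of $\varepsilon D(\varepsilon)$ as $\varepsilon\to0$. The proof combines a new family of relaxation strategies with a matching lower bound for all positive sequences. We also give rigorous, asymptotically exact noise bounds for the $\Psi_1$ and $\Psi_2$ strategies of Elfving, Nikazad, and Hansen. Exact arithmetic is assumed.

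**Key words.** SIRT methods, Landweber iteration, semi-convergence, relaxation parameters, logarithmic potentials

**AMS subject classifications.** 65F10, 65F22, 65R32

## 1. Introduction

When an iterative method is applied to an ill-posed problem, the iteration error decreases while the noise error grows. In the Simultaneous Iterative Reconstruction Techniques (SIRT), the relaxation parameters govern both effects. This paper asks how fast such a method can be made without spoiling the balance between the two errors.

Consider $Ax\simeq b$, where $A\in\mathbb R^{m\times n}$ and $b=\bar b+\delta b$. Let $M$ be symmetric positive definite, and put $B=A^TMA$ and $\|y\|_M=\|M^{1/2}y\|$.

**ALGORITHM SIRT.** Starting from $x^0=0$, compute
$$x^{k+1}=x^k+\lambda_kA^TM(b-Ax^k),\qquad k=0,1,2,\dots.$$

Suitable choices of $M$ give the Landweber, Cimmino, and CAV methods. We scale the largest singular value $\sigma_1$ of $M^{1/2}A$ to $1$; in general, all parameters below must be divided by $\sigma_1^2$. A *strategy* is an infinite sequence of positive numbers $\lambda_k$ that does not depend on the problem or on the stopping index. It need not be bounded.

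Let $\bar x$ be the minimum-norm minimizer of $\|Ax-\bar b\|_M$. If $\bar x=B^\mu\bar w$ with $\mu>0$, and $\|\delta b\|_M\le\delta$, then
$$\|x^k-\bar x\|\le I_k\|\bar w\|+N_k\delta, \tag{1.1}$$
where
$$r_k(t)=\prod_{j<k}(1-\lambda_jt),\qquad I_k=\max_{0\le t\le1}t^\mu|r_k(t)|,\qquad N_k=\sup_{0<t\le1}\frac{|1-r_k(t)|}{\sqrt t}.$$
The decay of $I_k$ measures speed. The product
$$P_k=I_k^{1/(2\mu)}N_k$$
measures the noise amplification paid for a given iteration error. It determines the best accuracy that (1.1) can guarantee; see Section 2.1.

Elfving, Nikazad, and Hansen [2] analyzed the noise error for constant parameters. They proposed two strategies, $\Psi_1$ and $\Psi_2$, and proved that both converge to a weighted least squares solution [2, Propositions 3.1 and 3.3]. Their noise bounds for these strategies were heuristic, and they posed the problem of finding rigorous ones. Bounds for the projected iteration, involving the smallest singular value, followed in [1]. Block methods are treated in [9].

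Parameters in $(0,2)$ cannot make $I_k$ decay faster than $k^{-\mu}$. The optimal order $k^{-2\mu}$ is reached by the $\nu$-methods [4] and by Nesterov's method [7], in a range of $\mu$ set by a parameter, but these methods use momentum. Acceleration by large relaxation parameters alone goes back to Young [14]. See [8] for orderings of Chebyshev parameters, [10] for parameters with a prescribed distribution, and [5] for recent schedules with guarantees on initial segments.

Two recent results are closest to our question. Tsai et al. [13, Lemma 2.3] bound the sum of the parameters of a stable iteration in terms of their number and their maximum. The preprint [12, Theorem 2.4] treats sampling noise in gradient descent with a prescribed number $k$ of steps and a prescribed step sum $S=o(k^2)$. Its sharp noise constant is $\kappa^2/2$, with $\kappa$ as below, and its correction term is described by $1/k+S/k^2$ up to universal constants. We treat data noise and a single infinite sequence, and we find the exact constant in the trade-off.

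Let $\xi\approx1.2564$ and $\alpha\approx2.3301$ be the positive roots of
$$e^\xi=1+2\xi,\qquad \int_0^\alpha(x\tanh x-1)\,dx=0.$$
The integrand is increasing, so $\alpha$ is unique and $\alpha\tanh\alpha>1$. The number $\kappa=(1-e^{-\xi})/\sqrt\xi\approx0.6382$ is the familiar noise constant of the exponential filter. Put $P_*=\kappa\sqrt{\mu/e}$ and
$$s_0=\frac1{\cosh^2\alpha},\quad s_1=s_0+\frac{\tanh\alpha}{\alpha},\quad c_*=\frac{2s_0^2}{s_1^2}\Big(\frac1{s_0}-\frac1{s_1}+\frac12\Big)\approx0.3317.$$

**THEOREM 1.1.** *Let $0<\mu<\xi$.*

(a) *Every strategy satisfies $P_k\ge P_*$ as soon as $\sum_{j<k}\lambda_j\ge\xi$.*

(b) *Let $D(\varepsilon)$ be the infimum of $\limsup_k k^2I_k^{1/\mu}$ over all strategies with $\limsup_kP_k\le(1+\varepsilon)P_*$. Then*
$$\lim_{\varepsilon\downarrow0}\varepsilon D(\varepsilon)=\frac{c_*\,\mu(\xi-\mu)}{4e}.$$

(c) *The limit is unchanged if only the strategies of Proposition 3.2 are admitted. Each of these converges to a minimizer of $\|Ax-b\|_M$ for every $b$, and satisfies $N_k\le Ck$ and $I_k\le C_\mu k^{-2\mu}$ for all $k\ge1$. The last estimate holds for every $\mu>0$.*

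The strategies of [2] turn out to satisfy $P_k\to P_*$, but with $I_k$ of order $(\log k)^{-\mu}$. Theorem 1.1 replaces $\log k$ by $k^2$ at an arbitrarily small loss, and gives the exact asymptotic price. For example, if $\mu=1/2$, the best value of $\limsup_k kI_k$ is about $0.107/\sqrt\varepsilon$ for small $\varepsilon$.

Section 2 analyzes semi-convergence for arbitrary positive parameters. Section 3 constructs the new strategies, and Section 4 proves that they are asymptotically optimal.

## 2. Semi-convergence with variable parameters

### 2.1. The two error components

Let $\bar x^k$ be the iterates for the data $\bar b$, and let $(\sigma_i,u_i,v_i)$ be the singular triplets of $M^{1/2}A$ with $\sigma_i>0$. By induction,
$$\bar x^k-\bar x=-r_k(B)\bar x,\qquad x^k-\bar x^k=\sum_i\frac{1-r_k(\sigma_i^2)}{\sigma_i}\,(u_i^TM^{1/2}\delta b)\,v_i .$$
This proves (1.1). The matrices $\operatorname{diag}(1,\sigma)$ show that $I_k$ and $N_k$ are the best matrix-independent constants for the two components.

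By the weighted arithmetic-geometric mean inequality, the right side of (1.1) is at least
$$(2\mu+1)\,\|\bar w\|^{1/(2\mu+1)}\Big(\frac{P_k\delta}{2\mu}\Big)^{2\mu/(2\mu+1)},$$
with equality for one value of $\delta/\|\bar w\|$. This explains the role of $P_k$.

We shall use the notation
$$\Lambda_k=\sum_{j<k}\lambda_j,\qquad Q_k=\sum_{j<k}\lambda_j^2,\qquad q_k=\frac{Q_k}{\Lambda_k^2},\qquad \phi(s)=\min(s,s^{1/3}).$$
In the next two proofs, $\theta_j=\lambda_j/\Lambda_k$ and $\tilde r(s)=r_k(s/\Lambda_k)=\prod_{j<k}(1-\theta_js)$. Note that $\sum\theta_j=1$ and $\theta_j\le\sqrt{q_k}$.

### 2.2. Bounds for the two errors

**PROPOSITION 2.1.** *Let $0<\mu<\xi$ and $\Lambda_k\ge\xi$. Then $N_k\ge\kappa\sqrt{\Lambda_k}$ and $P_k\ge P_*$. If also $P_k\le(1+\varepsilon)P_*$ with $\varepsilon\le1$, then $|r_k|\le1$ on $[0,1]$, and*
$$q_k\le(1+o(1))\frac{4\varepsilon}{\xi-\mu},\qquad \Lambda_kI_k^{1/\mu}\ge(1-o(1))\frac\mu e .$$
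*The $o(1)$ terms depend only on $\varepsilon$ and $\mu$, and tend to zero with $\varepsilon$.*

*Proof.* Up to its first zero, $\tilde r$ decreases from $1$ to $0$, and $|\tilde r'|\le1$. Before that zero,
$$G(s)=-s^{-1}\log\tilde r(s)=1+q_ks/2+\cdots$$
is a power series with nonnegative coefficients. Choose $s'<s''$ in this interval with $\tilde r(s')=e^{-\mu}$ and $\tilde r(s'')=e^{-\xi}$. Then $s'=\mu/G(s')$ and $s''=\xi/G(s'')\le\Lambda_k$. Evaluation at these points gives
$$I_k^{1/\mu}\ge\frac{\mu}{e\Lambda_kG(s')},\qquad N_k^2\ge\kappa^2\Lambda_kG(s''),$$
and therefore
$$\frac{P_k^2}{P_*^2}\ge\frac{G(s'')}{G(s')}\ge1+q_k\frac{s'(s''-s')}{2\mu}. \tag{2.1}$$
The first two assertions follow.

Now let $P_k\le(1+\varepsilon)P_*$. Since $|\tilde r'|\le1$, we have $s'\ge1-e^{-\mu}$ and $s''-s'\ge e^{-\mu}-e^{-\xi}$. Thus (2.1) gives $q_k=O(\varepsilon)$. Hence $G\to1$ uniformly on $[0,\xi]$ as $\varepsilon\to0$, so $s'\to\mu$ and $s''\to\xi$. The inequalities above then yield both asymptotic estimates.

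Finally, $I_k^{1/\mu}=P_k^2/N_k^2\le4\mu/(e\Lambda_k)<2/\Lambda_k$. So $|r_k(t)|\le I_kt^{-\mu}\le1$ for $t\ge2/\Lambda_k$. For smaller $t$, every factor of $r_k$ has modulus at most one. ∎

The upper bounds use the condition
$$|r_k(t)|\le\exp(-c\,\phi(\Lambda_kt)),\qquad 0\le t\le1. \tag{2.2}$$
It holds if all $\lambda_j\le\bar\lambda<2$, because $|1-x|\le e^{-cx}$ on $[0,\bar\lambda]$ for some $c>0$.

**PROPOSITION 2.2.** (a) *If $|r_k|\le1$ on $[0,1]$, then*
$$N_k\le\max\Big\{(\kappa+0.41\,q_k)\sqrt{\Lambda_k},\ 2\max_{j<k}\sqrt{\lambda_j}\Big\}. \tag{2.3}$$

(b) *Fix $\mu,c>0$. If (2.2) holds and $\Lambda_k\ge\mu+2$, then, uniformly as $q_k\to0$,*
$$N_k=\kappa\sqrt{\Lambda_k}\Big(1+\frac\xi4q_k+o(q_k)\Big),\qquad I_k^{1/\mu}=\frac{\mu}{e\Lambda_k}\Big(1-\frac\mu2q_k+o(q_k)\Big),$$
*and consequently*
$$P_k=P_*\Big(1+\frac{\xi-\mu}4q_k+o(q_k)\Big). \tag{2.4}$$

*Proof.* (a) For $0\le x\le1$ we have $1-x\ge e^{-x}(1-x^2)$. Hence $1\ge\tilde r(s)\ge e^{-s}(1-q_ks^2)$ for $s\le1/\max\theta_j$. The function $(1-e^{-s})/\sqrt s$ has its unique maximum $\kappa$ at $\xi$, and $s^{3/2}e^{-s}<0.41$. This gives the first term in (2.3). For larger $s$, use $|1-\tilde r|\le2$.

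(b) We must maximize $(1-\tilde r(s))/\sqrt s$ and $s^\mu|\tilde r(s)|$ over $s\le\Lambda_k$. By (2.2), both functions are uniformly small beyond a sufficiently large fixed $S$. On $[0,S]$,
$$\tilde r(s)=e^{-s}\big(1-q_ks^2/2+O(q_k^{3/2}s^3)\big).$$
Each function therefore has the form $f_0+q_kf_1+O(q_k^{3/2})$ with continuous $f_0,f_1$, where $f_0$ has the unique maximizer $\xi$ or $\mu$, respectively. The maximum equals the value of $f_0+q_kf_1$ at that point, up to $o(q_k)$. The corresponding values of $f_1/f_0$ are $\xi^2/(2e^\xi-2)=\xi/4$ and $-\mu^2/2$. ∎

**REMARK 2.3.** For a constant parameter in $(0,2)$ we have $q_k=1/k$. Thus (2.4) shows that $P_*$ is sharp in Theorem 1.1(a), and that this statement fails for $\mu>\xi$.

## 3. Relaxation strategies

We begin with the two strategies of [2]. For $k\ge2$, the numbers $\zeta_k\in(0,1)$ of [2, Proposition 2.3] are characterized by the property that $k(1-\zeta_k)$ maximizes $(1-(1-s/k)^k)/\sqrt s$ on $(0,k)$. Both strategies have $\lambda_0=\lambda_1=\sqrt2$, followed by
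$$\Psi_1:\ \lambda_k=2(1-\zeta_k),\qquad \Psi_2:\ \lambda_k=\frac{2(1-\zeta_k)}{(1-\zeta_k^k)^2}.$$
In both cases $\sup\lambda_k<2$; see the proofs of [2, Propositions 3.1 and 3.3]. Hence (2.3) is a rigorous noise bound for every $k\ge1$.

The functions maximized above converge locally uniformly to $(1-e^{-s})/\sqrt s$ and are at most $\min(\sqrt s,1/\sqrt s)$. So $k(1-\zeta_k)\to\xi$ and $\zeta_k^k\to e^{-\xi}$. It follows that $Q_k$ is bounded, and that $\Lambda_k\sim2\xi\log k$ for $\Psi_1$ and $\Lambda_k\sim2\kappa^{-2}\log k$ for $\Psi_2$. Proposition 2.2(b) gives
$$N_k\sim(1-e^{-\xi})\sqrt{2\log k}\quad(\Psi_1),\qquad N_k\sim\sqrt{2\log k}\quad(\Psi_2).$$
Thus the heuristic constants $\sqrt2(1-\zeta_k^k)$ and $\sqrt2$ in [2, (3.5) and (3.7)] both require the asymptotic correction factor $\sqrt{\log k}$. We also obtain $P_k\to P_*$, with $I_k$ of order $(\log k)^{-\mu}$.

### 3.1. An extremal measure

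The zeros $1/\lambda_j$ of our residual polynomials will follow a prescribed distribution. Note that $0<s_0<s_1<1$, since $\alpha\tanh\alpha>1$. Let $\nu$ be the positive measure with an atom of mass $1/\alpha$ at $s_0$ and with density
$$\frac{y-s_1}{\pi(y-s_0)\sqrt{y-1}}\quad\text{on }(1,\infty).$$
Put $m_j=\int y^{-j}d\nu(y)$ and $v(z)=\int\log|1-z/y|\,d\nu(y)$.

**LEMMA 3.1.** *We have $2m_2/m_1^3=c_*$, and $v(z)=0$ for $z\ge1$. Moreover, $\int_0^zv(x)\,dx/x\le0$ for $z>0$, with equality for $z\ge1$.*

*Proof.* Use the formula
$$\frac1\pi\int_a^\infty\frac{dy}{(y-z)\sqrt{y-a}}=\frac1{\sqrt{a-z}},\qquad z\notin[a,\infty). \tag{3.1}$$
Since $1/\alpha=(s_1-s_0)/\sqrt{1-s_0}$, partial fractions give
$$\int\frac{d\nu(y)}{y-z}=\frac{s_1-z}{(s_0-z)\sqrt{1-z}}. \tag{3.2}$$
Expansion at zero yields $m_1=s_1/s_0$ and $m_2/m_1=1/s_0-1/s_1+1/2$. This proves the first assertion.

Integrating (3.2) in the upper half-plane and taking real parts on the axis gives
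$$v(z)=2\operatorname{Re}w-\frac1\alpha\log\Big|\frac{w+\tanh\alpha}{w-\tanh\alpha}\Big|,\qquad w=\sqrt{1-z}.$$
Here the constant of integration is correct because both sides vanish at $z=0$. For $z\ge1$, $w$ is purely imaginary, so $v(z)=0$.

Next, $\alpha\int_0^1v(z)\,dz/z=E(\alpha)$, where
$$E(\beta)=\int_0^1\Big(2\beta w-\log\Big|\frac{w+\tanh\beta}{w-\tanh\beta}\Big|\Big)\frac{2w\,dw}{1-w^2}.$$
The bracket vanishes at $w=1$, and $E(0+)=0$. Differentiating the logarithmic singularity produces a principal value:
$$E'(\beta)=-4\ \mathrm{p.v.}\!\int_0^1\frac{w^2\,dw}{w^2-\tanh^2\beta}=4(\beta\tanh\beta-1).$$
So $E(\alpha)=0$ by the definition of $\alpha$.

By (3.2), $v$ decreases from $0$ to $-\infty$ on $(0,s_0)$, increases on $(s_0,s_1)$, and decreases to $0$ on $(s_1,1)$. It therefore changes sign once, from negative to positive. Together with $E(\alpha)=0$, this proves the last assertion. ∎

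We need a margin to absorb discretization errors. Let $\chi_a$ have density $1/(\pi\sqrt{y-a})$ on $(a,\infty)$. By (3.1), its potential $\int\log|1-z/y|\,d\chi_a(y)$ equals $2\operatorname{Re}\sqrt{a-z}-2\sqrt a$. This is negative for $z>0$, and at most $-z/\sqrt a$ for $0<z\le a$. Hence the potential of $\chi=\frac16\int_1^\infty\chi_a\,a^{-7/6}da$ is at most
$$-\frac z6\int_{\max(1,z)}^\infty a^{-5/3}da=-\frac{\phi(z)}4 .$$

For $0<\eta\le1$, define
$$n_\eta(y)=(\nu+\eta\chi)((0,y]),\qquad m_j'=\int y^{-j}d(\nu+\eta\chi)(y).$$
Then $n_\eta(y)=0$ for $y<s_0$, $n_\eta(y)\le C\sqrt y$, and $n_\eta(y)\sim\frac2\pi(1+\eta)\sqrt y$ as $y\to\infty$. Also, $m_j'\to m_j$ as $\eta\to0$ for $j=1,2$. Fubini's theorem and Lemma 3.1 give
$$U(z):=\int_0^\infty\log\Big|1-\frac zy\Big|\,n_\eta(y)\frac{dy}y=\int_0^z\!\!\int\log\Big|1-\frac xy\Big|\,d(\nu+\eta\chi)(y)\frac{dx}x\le-\frac\eta4\phi(z). \tag{3.3}$$

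### 3.2. The new strategy

Fix $0<\eta\le1$ and a real number $L\ge1$. For $T\ge0$, define a measure on $(0,1)$ by
$$d\gamma_T(\tau)=L\,n_\eta\Big(\frac{T\tau}{1-\tau}\Big)\frac{d\tau}\tau .$$
These measures increase with $T$. For $i\ge0$, let $J_i=(2^{-i-1},2^{-i}]$ and $g_i(T)=\gamma_T(J_i)$. Each $g_i$ is continuous and nondecreasing from $0$ to $\infty$. The *$(\eta,L)$-strategy* is defined as follows.

1. For integers $l\ge0$, let $T_{i,l}$ be the smallest $T$ with $g_i(T)=l$.
2. Put $l_h=h(h+1)/2$. For $h\ge1$, the restriction of $\gamma_{T_{i,l_h}}-\gamma_{T_{i,l_{h-1}}}$ to $J_i$ has mass $h$. For $j=1,\dots,h$, let $\tau_{i,l_{h-1}+j}$ be the first point at which its distribution function equals $j-\frac12$. These $h$ points form the $h$th *batch* of $J_i$.
3. Let $\lambda_0,\lambda_1,\dots$ be the numbers $1/\tau_{i,l}$, $l\ge1$, listed by increasing $T_{i,l}$. Ties are resolved by increasing $i$.

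Each $\gamma_T$ is finite, so this listing is possible.

**PROPOSITION 3.2.** *For each $0<\eta\le1$ there are $L_0$ and $c>0$ with the following property. If $L\ge L_0$, then for all sufficiently large $k$ the $(\eta,L)$-strategy satisfies (2.2) and*
$$q_k=\frac{m_2'}{2L(m_1')^2}\big(1+O(L^{-1/2})\big),\qquad \frac{k^2}{\Lambda_k}=\frac{4(1+\eta)^2L}{m_1'}\big(1+O(L^{-1/2})\big). \tag{3.4}$$
*The implied constants are absolute.*

Replacing a measure by quantile points is a standard device of potential theory [11], and estimates like (2.2) belong to the theory of fast decreasing polynomials [6]. The batches ensure that each polynomial divides the next.

*Proof.* Throughout, $C$ denotes absolute constants.

*The continuous measures.* Substitute $\tau=y/(1+y)$, so that $d\tau/\tau=dy/(y(1+y))$. The properties of $n_\eta$ give $\gamma_T((0,1))\sim2(1+\eta)L\sqrt T$ as $T\to\infty$, and
$$\int\frac{d\gamma_T}\tau=LTm_1',\qquad \int\frac{d\gamma_T}{\tau^2}=L\Big(\frac{T^2m_2'}2+Tm_1'\Big). \tag{3.5}$$

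For positive $y\ne z$ we have
$$\frac{\log|1-z/y|-\log(1+z)}{1+y}=\int_0^\infty\log\Big|1-\frac{\min(x,z)}y\Big|\frac{dx}{(1+x)^2}. \tag{3.6}$$
Indeed, both sides vanish at $z=0$ and have $z$-derivative $1/((z-y)(1+z))$, and their difference is continuous at $z=y$.

If $t=z/(1+z)$, then $1-t/\tau=(1-z/y)/(1+z)$. Hence (3.6) and (3.3) give
$$\int\log\Big|1-\frac t\tau\Big|\,d\gamma_T(\tau)=L\int_0^\infty\frac{U(T\min(x,z))}{(1+x)^2}\,dx\le-\frac{\eta L}8\phi(Tt). \tag{3.7}$$
For the inequality we kept only $x\ge1$, where $\min(x,z)\ge t$.

The density of $\gamma_T$ is at most $CL\sqrt T/\sqrt{\tau(1-\tau)}$. So every interval $J$ satisfies
$$\gamma_T(J)\le CL\sqrt{T|J|}. \tag{3.8}$$

*The discretization error.* Let $\hat\gamma$ be the counting measure of $1/\lambda_0,\dots,1/\lambda_{k-1}$, and let $T$ be the value $T_{i,l}$ attached to $\lambda_{k-1}$. Then $T\to\infty$ with $k$, and we assume $T\ge s_0$. By construction,
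$$g_i(T)-1\le\hat\gamma(J_i)\le g_i(T).$$
If $g_i(T)>0$, then $2^i\le2T/s_0$. In particular, $\lambda_j\le4T/s_0$ for $j<k$.

We claim that the distribution functions of the restrictions of $\hat\gamma$ and $\gamma_T$ to $J_i$ differ by at most $4\sqrt{g_i(T)}$. This is clear if $g_i(T)<1$. Otherwise let $h\le\sqrt{2g_i(T)}$ be the number of completed batches. Each contributes an error of at most $1/2$, and the two remaining measures have mass at most $h+1$. This proves the claim.

Integration by parts and (3.8) now give
$$\Big|\int f\,d(\hat\gamma-\gamma_T)\Big|\le C\sqrt L\sum_{i:\,2^i\le2T/s_0}(T2^{-i})^{1/4}\Big(\sup_{J_i}|f|+\operatorname{Var}_{J_i}f\Big). \tag{3.9}$$
For $f=1$, $\tau^{-1}$, and $\tau^{-2}$, the right side is at most $C\sqrt L\,T^{1/4}$, $C\sqrt L\,T$, and $C\sqrt L\,T^2$, respectively. Together with (3.5) and the total mass of $\gamma_T$, this proves (3.4). It also gives $\Lambda_k\le CLT$.

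*The residual polynomial.* Let $0<t<1$ and $s=Tt$. If $s\le s_0/4$, then all $\lambda_jt\le1$, so $0\le r_k(t)\le e^{-\Lambda_kt}$.

If $s>s_0/4$, put
$$d=\frac1{2L(1+s)},\qquad f(\tau)=\log\max(|1-t/\tau|,d).$$
Then $\log|r_k(t)|\le\int f\,d\hat\gamma$. For $x\le1/2$, the set $\{\tau:|1-t/\tau|<x\}$ is an interval of length at most $3tx$. By (3.8),
$$\int\big(f-\log|1-t/\tau|\big)d\gamma_T\le CL\int_0^d\sqrt{sx}\,\frac{dx}x\le C\sqrt L .$$

For this $f$, the last bracket in (3.9) is at most $C2^it$ if $2^it\le1/4$. Otherwise it is at most $C(\log(1/d)+\log(2^{i+3}t))$, since $f$ has at most two intervals of monotonicity. Write $(T2^{-i})^{1/4}=s^{1/4}(2^it)^{-1/4}$ and sum over $i$. With (3.7), we obtain
$$\log|r_k(t)|\le-\frac{\eta L}8\phi(s)+C\sqrt L\,s^{1/4}\log(2L(1+s)).$$
For $s>s_0/4$, $\phi(s)$ is at least a constant times $s^{1/3}$. So the right side is at most $-\eta L\phi(s)/16$ when $L\ge L_0(\eta)$. Finally, $\phi(\Lambda_kt)\le CL\phi(s)$. Thus (2.2) holds whenever $T\ge s_0$, with $c$ independent of $L$. The endpoints $t=0,1$ follow by continuity. ∎

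### 3.3. Convergence

**PROPOSITION 3.3.** *For $L\ge L_0(\eta)$, the $(\eta,L)$-strategy satisfies $|r_k|\le1$ on $[0,1]$, $N_k\le Ck$, and $I_k\le C_\mu k^{-2\mu}$ for all $k\ge1$ and $\mu>0$. The constants may depend on $\eta$ and $L$. For every $b$, the iterates converge to the minimum-norm minimizer $x^*$ of $\|Ax-b\|_M$.*

*Proof.* For the finitely many $k$ with $T<s_0$, only $J_0$ has been used, so the parameters lie in $[1,2)$. Hence (2.2) holds for all $k$ with some positive constant. By (3.4), $\Lambda_k/k^2$ lies between two positive constants. Therefore
$$|r_k(t)|\le\exp(-c'\phi(k^2t))$$
for some $c'>0$. This gives the bounds for $r_k$ and $I_k$, and (2.3) gives $N_k\le2\sqrt{\Lambda_k}\le Ck$. Since $x^*$ lies in the range of $B$, we have $x^k-x^*=-r_k(B)x^*\to0$. ∎

## 4. Optimality of the strategy

By (3.4) and Lemma 3.1, the product $q_kk^2/\Lambda_k$ can be kept arbitrarily close to $c_*$ while $q_k$ is small. To show that no strategy does better, we construct a weight dual to $\nu$, in the sense of linear programming.

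### 4.1. A dual weight

**LEMMA 4.1.** *There are $a_1,a_2>0$ and a positive nonincreasing function $W(z)\le C\min(1,z^{-1/2})$ such that*
$$H(\ell)=\int_0^\infty\log|1-\ell z|\,W(z)\frac{dz}z$$
*has the following properties.*

(a) *$H(\ell)\ge a_1\ell-a_2\ell^2$ for all real $\ell$.*

(b) *$H(-\ell)\sim4\sqrt\ell$ as $\ell\downarrow0$.*

(c) *$a_1m_1-a_2m_2=4$.*

*Proof.* For a real polynomial $p$ of degree at most two, put
$$F(s)=\int_s^1\log\Big(\frac ys\Big)\frac{p(y)\,dy}{y^3\sqrt{1-y}},\qquad 0<s\le1 .$$
Then $F(1)=F'(1)=0$ and
$$(sF')'=\frac{p(s)}{s^3\sqrt{1-s}}. \tag{4.1}$$
Choose $p\ne0$ satisfying the two linear conditions $F(s_0)=F'(s_0)=0$. By Rolle's theorem, $sF'$ has a third zero in $(s_0,1)$. So $p$ has two distinct zeros $y_1,y_2\in(s_0,1)$, and we normalize it to $p(s)=(s-y_1)(s-y_2)$.

By (4.1), $sF'$ increases, decreases, and increases again. Hence $F'$ is negative on $(0,s_0)$, and is first positive and then negative on $(s_0,1)$. It follows that $F\ge0$.

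Define
$$\rho(y)=\frac{p(y)}{\pi y^3\sqrt{y-1}}\quad(y>1),\qquad W(z)=\int_{\max(1,z)}^\infty\rho(y)\,dy,$$
and put $a_1=y_1+y_2-y_1y_2/2$ and $a_2=y_1y_2/4$. Then $W(z)\sim2/(\pi\sqrt z)$ as $z\to\infty$. Since $\int_0^\infty x^{-3/2}\log(1+x)\,dx=2\pi$, dominated convergence gives (b). The integral defining $H$ converges absolutely, with bound $C\sqrt{|\ell|}$.

To prove (a), subtract from the right side of (4.1) its principal part at $0$, and apply Cauchy's formula in $\mathbb C\setminus[1,\infty)$. This gives
$$\int_1^\infty\frac{\rho(y)\,dy}{y-s}=\frac{p(s)}{s^3\sqrt{1-s}}-\frac{4a_2}{s^3}+\frac{a_1}{s^2}-\frac{W(0)}s, \tag{4.2}$$
where the last coefficient is identified by letting $s\to-\infty$. For $\operatorname{Im}s>0$, let
$$\mathcal F(s)=\int_0^\infty\log\Big(1-\frac zs\Big)W(z)\frac{dz}z-\frac{a_1}s+\frac{a_2}{s^2}.$$
Differentiation, integration by parts, and (4.2) give
$$(s\mathcal F')'=\frac{W(0)}s+\int_1^\infty\frac{\rho(y)\,dy}{y-s}-\frac{a_1}{s^2}+\frac{4a_2}{s^3}=\frac{p(s)}{s^3\sqrt{1-s}} .$$
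The singularity at $1$ is integrable. So $\mathcal F$ has $C^1$ boundary values on $(0,\infty)$, with real part $H(1/s)-a_1/s+a_2/s^2$.

For $s>1$, $(s\mathcal F')'$ is purely imaginary, so this real part is an affine function of $\log s$. It tends to zero at infinity and therefore vanishes on $[1,\infty)$. On $(0,1]$ it solves (4.1) with zero value and slope at $1$, so it equals $F$. This proves (a) for $\ell>0$, with equality when $1/\ell$ lies in the support of $\nu$. For $\ell\le0$, (a) holds because $H(\ell)\ge0$.

For (c), apply (3.6) to $y/T$ and $z/T$, and integrate against $d\nu(y)\,W(z)\,dz/z$. The integrals converge absolutely because $d\nu(y)/(1+y/T)$ is a finite measure. We obtain
$$\int\frac{H(1/y)-H(-1/T)}{1+y/T}\,d\nu(y)=\int_0^\infty\Big[\frac{v(z)}{1+z/T}+\frac1T\int_0^z\frac{v(x)\,dx}{(1+x/T)^2}\Big]W(z)\frac{dz}z .$$
Let $T\to\infty$. The second term in the bracket is $O(\min(z,1)/T)$. By Lemma 3.1, the right side therefore tends to $W(0)\int_0^1v(z)\,dz/z=0$. By (3.2), $\int d\nu(y)/(1+y/T)\sim\sqrt T$. In view of (b) and the equality case of (a), the left side tends to $a_1m_1-a_2m_2-4$. ∎

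### 4.2. A lower bound for all strategies

**PROPOSITION 4.2.** *Suppose that a strategy satisfies $|r_k|\le1$ on $[0,1]$, $q_k\le q<1$, and $k^2\le R\Lambda_k$ for all $k\ge k_0\ge1$. Then*
$$\sqrt{qR}\ge\sqrt{c_*}\,\big(1-a_1m_1\sqrt q/4\big).$$

*Proof.* Fix $\theta>0$, and put
$$T_j=\theta\Lambda_{j+1},\qquad W_j(z)=W(T_jz),\qquad \psi_j(z)=\log\Big|r_j\Big(\frac z{1+z}\Big)\Big| .$$
We have $\psi_j\le0$ for $j\ge k_0$, and $W_j$ is nonincreasing in $j$. Summation by parts gives, for almost every $z>0$,
$$\sum_{j=k_0}^{k-1}(\psi_{j+1}-\psi_j)W_j\le-\psi_{k_0}W_{k_0}.$$
Now $\psi_{j+1}-\psi_j=\log|1-(\lambda_j-1)z|-\log(1+z)$. Integration against $dz/z$ shows that, as $k\to\infty$,
$$\sum_{j<k}\Big[H\Big(\frac{\lambda_j-1}{T_j}\Big)-H\Big(-\frac1{T_j}\Big)\Big]\le O(1).$$
Apply Lemma 4.1(a) and (b), noting that $T_j\to\infty$ and $(\lambda_j-1)^2\le\lambda_j^2+1$. This gives
$$\frac{a_1}\theta\sum_{j<k}\frac{\lambda_j}{\Lambda_{j+1}}\le\frac{a_2}{\theta^2}\sum_{j<k}\frac{\lambda_j^2}{\Lambda_{j+1}^2}+\sum_{j<k}\frac{4+o(1)}{\sqrt{\theta\Lambda_{j+1}}}+O(1), \tag{4.3}$$
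where $o(1)$ refers to $j\to\infty$.

For $j\ge k_0$ we have $\lambda_j/\Lambda_{j+1}\le\sqrt q$, and hence $\lambda_j/\Lambda_{j+1}\ge(1-\sqrt q)\log(\Lambda_{j+1}/\Lambda_j)$. The first sum in (4.3) is therefore at least $(1-\sqrt q)\log\Lambda_k-O(1)$.

For the other sums, suppose that $0\le Y_j\le K\Lambda_j^\beta$ for large $j$, where $\beta>0$. Summation by parts gives
$$\sum_{j<k}\frac{Y_{j+1}-Y_j}{\Lambda_{j+1}^\beta}\le K\sum_{1\le j<k}\Big(1-\frac{\Lambda_j^\beta}{\Lambda_{j+1}^\beta}\Big)+O(1)\le K\beta\log\Lambda_k+O(1).$$
Use this with $(Y_j,K,\beta)=(Q_j,q,2)$ and $(j,\sqrt R,1/2)$. Dividing (4.3) by $\log\Lambda_k$ and letting $k\to\infty$, we find
$$a_1(1-\sqrt q)\le2a_2q/\theta+2\sqrt{R\theta}.$$
Choose $\theta=2qm_1/m_2$. By Lemma 4.1(c), the inequality becomes
$$4/m_1-a_1\sqrt q\le2\sqrt{2qRm_1/m_2}.$$
Since $c_*=2m_2/m_1^3$, this is the assertion. ∎

*Proof of Theorem 1.1.* Part (a) is contained in Proposition 2.1. Below, $o(1)$ refers to $\varepsilon\to0$.

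For the lower bound in (b), take a strategy with $\limsup P_k\le(1+\varepsilon)P_*$ and $\limsup k^2I_k^{1/\mu}<D'<\infty$. Then $I_k\to0$. Since $r_k(t)\ge1/2$ for $t\le1/(2\Lambda_k)$, it follows that $\Lambda_k\to\infty$. For large $k$, Proposition 2.1 applies with $\varepsilon+\varepsilon^2$ in place of $\varepsilon$. Thus the hypotheses of Proposition 4.2 hold with
$$q=(1+o(1))\frac{4\varepsilon}{\xi-\mu},\qquad R=(1+o(1))\frac{eD'}\mu .$$
Consequently $\varepsilon D'\ge(1-o(1))\,c_*\mu(\xi-\mu)/(4e)$, uniformly over the strategies.

For the upper bound, fix $\eta$ and use the $(\eta,L)$-strategy with
$$L=\frac{(1+\eta)(\xi-\mu)m_2'}{8(m_1')^2\varepsilon}.$$
The constant $c$ in Proposition 3.2 does not depend on $L$, so Proposition 2.2(b) applies uniformly. With (3.4), it gives
$$\limsup_k\frac{P_k}{P_*}\le1+\frac{(1+o(1))\varepsilon}{1+\eta}\le1+\varepsilon$$
for small $\varepsilon$, and
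$$\varepsilon\limsup_kk^2I_k^{1/\mu}\le(1+o(1))(1+\eta)^3\,\frac{2m_2'}{(m_1')^3}\,\frac{\mu(\xi-\mu)}{4e}.$$
Let $\varepsilon\to0$ and then $\eta\to0$. This proves (b) and the first assertion of (c). The rest of (c) is Proposition 3.3. ∎

### 4.3. Strategies without asymptotic loss

The limit $P_k\to P_*$ achieved by $\Psi_1$ and $\Psi_2$ is compatible with every order of convergence short of the optimal one.

**COROLLARY 4.3.** *Let $0<\mu<\xi$. If $P_k\to P_*$, then $k^2I_k^{1/\mu}$ is unbounded. Conversely, for every sequence $\omega_k\to\infty$ there is a strategy with $P_k\to P_*$ and $I_k\le(\omega_k/k^2)^\mu$ for all large $k$.*

*Proof.* The first assertion follows from Theorem 1.1(b).

For the second, use Proposition 3.2 with $\eta=1$. It provides strategies $S_h$ and numbers $K_h,R_h$, $h\ge1$, such that for $k\ge K_h$ the strategy $S_h$ satisfies $q_k\le1/h$, $k^2\le R_h\Lambda_k$, and (2.2) with a common $c$. Concatenate initial segments of $S_1,S_2,\dots$. Choose their lengths $k_h\ge K_h$ inductively, so large that:

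- $\omega_k\ge h(R_h+R_{h+1})$ for $k\ge k_h$;
- the earlier segments and the first $K_{h+1}$ terms of $S_{h+1}$ together have length and sum at most $1/h$ times those of segment $h$.

Let $k$ lie in segment $h+1$. Split the first $k$ parameters into a main part and a remainder. The main part is segment $h$, together with the current portion of segment $h+1$ if that portion has at least $K_{h+1}$ terms. The remainder has relative length and sum at most $1/h$. Its residual polynomial is bounded by one, by Proposition 3.3.

Since $\phi$ is concave and $\phi(0)=0$, the concatenation satisfies (2.2) with constant $c/2$. Also $q_k\le2/h$ and, by the Cauchy–Schwarz inequality,
$$k^2\le4(R_h+R_{h+1})\Lambda_k\le4\omega_k\Lambda_k/h.$$
Proposition 2.2(b) completes the proof. ∎

## 5. Conclusion

For $0<\mu<\xi$, the $\Psi_1$ and $\Psi_2$ strategies asymptotically achieve the best balance of worst-case iteration and noise errors available to positive precomputed parameters, but only at logarithmic speed. The strategies constructed here keep this balance within a factor $1+\varepsilon$ and have iteration error $O(k^{-2\mu})$ at every step. Their leading constant is optimal as $\varepsilon\to0$. These are asymptotic worst-case results in exact arithmetic. We have not estimated $L_0$, analyzed rounding errors, or tested the strategies on tomographic data.
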